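# Coning Energy and Disturbance Rejection by Rate-Integral Attitude Control on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when the attitude controller of Hashim and Vamvoudakis rejects a constant torque exactly. Its disturbance estimate integrates only the angular velocity error, so about a single axis it merely adds stiffness. On SO(3) it can supply true integral action because rotations do not commute. We assume exact measurements, no leakage, a sensor matrix with distinct eigenvalues, and bounded reference rate and acceleration. The deciding quantity is the *coning energy* $\int_0^\infty\|\bar\Omega\times\dot{\bar\Omega}\|^2dt$, where $\bar\Omega$ is the reference rate smoothed three times. Firstly, let the integral gain lie below an explicit bound and let $\bar\Omega$ stay away from zero. The torque is then rejected from almost every initial state if this energy is infinite, and from almost none if it is finite. Secondly, above a second explicit gain, there is a reference with pauses and infinite coning energy that traps an open set of initial states. The two gains coincide for two measured directions whose cosine is at least $1/3$ in magnitude. Finally, if the coning energy grows faster than logarithmically, rejection is almost global for all positive gains.

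## I. Introduction

Spacecraft and aerial vehicles must follow attitude commands despite unknown body-fixed torques, such as those due to misaligned actuators. The usual remedy is integral action. Geometric designs obtain it by feeding the attitude error to the integrator, alone or together with the velocity error [2]–[4].

The filter-based controller of Hashim and Vamvoudakis [1] is different: its disturbance estimate is driven by the angular velocity error alone. The analysis in [1] concerns ultimate boundedness and does not decide whether the disturbance is actually removed. There is reason to doubt that it is. About a fixed axis, the integrated rate error is the angle error, so the estimator acts as a second spring and leaves an offset. Slotine and Li noted the corresponding defect of velocity-driven adaptation in robot manipulators [5]. On SO(3), however, the integral of the body rate is not a function of the attitude. In inertial navigation this discrepancy is called coning [6]. We ask whether coning can provide the missing integral action, and how much of it is needed.

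This is a question about excitation. Persistent excitation characterizes *uniform* convergence, for linear systems [7] and for classes of nonlinear systems [8]. For non-uniform convergence, Barabanov and Ortega [9] give separate necessary and sufficient conditions for the linear gradient estimator, and [10] gives a nearly necessary sufficient condition for linear passive adaptive loops. Chitour, Mason, and Prandi [11] give a condition that is exact for a class of signals, but not for an individual signal. These results do not settle our question for two reasons: 1) it concerns one given reference in a nonlinear loop, and 2) the attitude potential has saddle points [12], which need not be uniformly hyperbolic under weak excitation.

For exact measurements, zero leakage, and Assumption 1 below, our contributions are the following.

1) Infinite coning energy gives almost global rejection if the integral gain is below an explicit value $\underline k$. Superlogarithmic growth of the energy gives it for all gains (Theorem 1).
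2) If the smoothed reference rate stays away from zero, finite coning energy prevents rejection from almost every state (Theorem 2). For such references and gains below $\underline k$, this yields a necessary and sufficient condition that involves the reference alone.
3) Above an explicit gain $\overline k$, almost global rejection fails for some reference of infinite coning energy, although local rejection holds (Theorem 3). For a class of two-vector sensors that includes the example of [1], $\underline k=\overline k$.

We are not aware of an earlier exact criterion for this loop, or of an earlier description of the trapping effect.

Section II collects facts about the attitude potential, and Section III formulates the problem. Sections IV, V, and VI prove the three theorems. Section VII gives examples and treats leakage and sensor errors locally. Section VIII concludes.

## II. Preliminaries

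For $a\in\mathbb R^3$, $[a]_\times$ is the matrix of $b\mapsto a\times b$. The map $\Upsilon$ is defined by $[\Upsilon(Z)]_\times=\frac12(Z-Z^\top)$. The letters $c,C$ denote positive constants that may change from line to line.

Let $M=\sum_i s_ir_ir_i^\top$ be the sensor matrix of unit inertial directions $r_i$ with weights $s_i>0$. Throughout, its eigenvalues satisfy $\mu_1>\mu_2>\mu_3\ge0$. For $k_1>0$ and $X\in SO(3)$, define

$$U=\tfrac{k_1}{2}\mathrm{Tr}\{M(I-X)\},\qquad g=k_1\Upsilon(MX),\qquad G=\tfrac{k_1}{2}\left(\mathrm{Tr}\{MX\}I-X^\top M\right).$$

Along $\dot X=X[\eta]_\times$ one has

$$\dot U=g^\top\eta,\qquad \dot g=G\eta,\qquad G-G^\top=[g]_\times. \tag{1}$$

Let $X_0=I$, and let $X_j$ be the half-turn about the $j$th eigenvector of $M$. The values $u_j=U(X_j)$ are $u_0=0$ and $u_j=k_1(\mathrm{Tr}\,M-\mu_j)$, so $u_0<u_1<u_2<u_3$. The matrix $H_j=G(X_j)$ is symmetric, with eigenvalues $(u_i-u_j)/2$ for $i\ne j$. The next lemma restates standard facts [12].

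**Lemma 1.** *If $(q_0,q)$ is a unit quaternion of $X_j^\top X$, then*

$$U-u_j=2q^\top H_jq,\qquad g=2\left(q_0H_jq+(H_jq)\times q\right). \tag{2}$$

*The zeros of $g$ are $X_0,\dots,X_3$, and $g$ is a coordinate near each of them.*

*Proof.* Substitute $X=X_j(I+2q_0[q]_\times+2[q]_\times^2)$ in $U$, and differentiate using $\dot q=\frac12(q_0\eta+q\times\eta)$. The two terms of $g$ are orthogonal, so both vanish at a zero of $g$. The last claim holds because $H_j$ is invertible. ∎

For an integral gain $k_I>0$, put $W=U+\|g\|^2/(2k_I)$. Near $X_j$,

$$W-u_j=\tfrac12g^\top\left(H_j^{-1}+k_I^{-1}I\right)g+O(\|g\|^3). \tag{3}$$

Define

$$\underline k=\tfrac12\min_{1\le j\le3}(u_j-u_{j-1}),\qquad \overline k=\tfrac12u_1 .$$

If $k_I<\underline k$, the quadratic form in (3) is positive definite for every $j$.

## III. Problem Formulation

### A. Attitude Dynamics and Control Law

The body and the reference obey

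$$\dot R=R[\Omega]_\times,\qquad J\dot\Omega=[J\Omega]_\times\Omega+\mathcal T+d,\qquad \dot R_d=R_d[\Omega_d]_\times,$$

where $J=J^\top>0$ and $d$ is an unknown constant.

**Assumption 1.** *The eigenvalues of $M$ are distinct, $\Omega_d$ is $C^1$, and $\Omega_d$ and $\dot\Omega_d$ are bounded.*

With $X=RR_d^\top$, the continuous-time law of [1] has the form

$$\begin{aligned}\mathcal T&=J\dot\Omega_d-[J\hat\Omega]_\times\Omega_d-\hat d-R_d^\top g(X)-k_2(\hat\Omega-\Omega_d),\\ \dot{\hat d}&=k_I(\hat\Omega-\Omega_d)-\gamma\hat d,\end{aligned} \tag{4}$$

where $k_2>0$, $\gamma$ is a leakage, and $\hat\Omega$ is the bias-corrected gyro reading. If $\gamma>0$ and $\hat\Omega-\Omega_d\to0$, then $\hat d\to0$. Exact rejection of a nonzero torque therefore requires $\gamma=0$. Until Section VII we take $\gamma=0$ and $\hat\Omega=\Omega$.

The errors $X$, $w=\Omega-\Omega_d$, and $\tilde d=d-\hat d$ satisfy

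$$\dot X=X[R_dw]_\times,\qquad J\dot w=([J\Omega]_\times-k_2I)w+f,\qquad \dot{\tilde d}=-k_Iw, \tag{5}$$

where $f=\tilde d-R_d^\top g$. By (1),

$$V=U+\tfrac12w^\top Jw+\tfrac1{2k_I}\|\tilde d\|^2\quad\text{satisfies}\quad \dot V=-k_2\|w\|^2 .$$

Solutions are thus bounded, and $V$ has a limit $V_\infty$. Both $w$ and $\dot w$ are Lipschitz, so Barbalat's lemma gives $w\to0$ and $\dot w\to0$. Hence

$$w\to0,\qquad f\to0,\qquad W(X(t))\to V_\infty. \tag{6}$$

**Definition 1.** A solution *rejects the disturbance* if $(X,w,\tilde d)\to(I,0,0)$, that is, if $V_\infty=0$.

By (6), the attitude error of every other solution eventually stays away from $I$.

### B. Coning Energy

For bounded continuous $y$, let $Py(t)=\int_0^\infty e^{-s}y(t+s)\,ds$. Then $\frac{d}{dt}Py=Py-y$, and this equals $P\dot y$ when $\dot y$ is bounded and continuous. Write $\Omega_k=P^k\Omega_d$ and $\bar\Omega=\Omega_3$. These signals are used only in the analysis.

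**Definition 2.** The *coning energy* of the reference is

$$\mathcal K(t)=\int_0^t\kappa^2\,ds,\qquad \kappa=\|\bar\Omega\times\dot{\bar\Omega}\|=\|\Omega_3\times\Omega_2\|.$$

### C. Local Error Dynamics

Near $X_j$ we use the coordinates $x=(g,w,\tilde d)$. By (1) and (5),

$$\dot x=A_j(t)x+N_j(t,x),\qquad \|N_j\|\le C\|x\|\|w\|,\qquad \|\partial_xN_j\|\le C\|x\|. \tag{7}$$

For $\xi=(\xi_g,\xi_w,\xi_d)$ and $\xi_f=\xi_d-R_d^\top\xi_g$, the linear part is

$$A_j\xi=\left(H_jR_d\xi_w,\ \ J^{-1}\big(([J\Omega_d]_\times-k_2I)\xi_w+\xi_f\big),\ \ -k_I\xi_w\right).$$

Let $Q_j(\xi)=\frac12\left(\xi_g^\top H_j^{-1}\xi_g+\xi_w^\top J\xi_w+\|\xi_d\|^2/k_I\right)$. Suppose two solutions have norm at most $\rho(t)$, with $\rho$ small. Any constant multiple $\xi$ of their difference satisfies

$$\dot\xi=A_j\xi+O(\rho\|\xi\|),\qquad \dot Q_j=-k_2\|\xi_w\|^2+O(\rho\|\xi\|^2). \tag{8}$$

**Lemma 2.** *For $n\in\mathbb N$, let $t_n\ge0$ and $v_n\ne0$. Let $Z_n$ be a Borel set in these coordinates that meets each line of direction $v_n$ at most once. Then the initial states with $x(t_n)\in Z_n$ for some $n$ form a null set.*

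*Proof.* Each $Z_n$ is null by Fubini's theorem, and the time-$t_n$ map is a diffeomorphism onto its image. ∎

## IV. Rejection under Infinite Coning Energy

This section shows that any remaining error dissipates energy while the reference cones. We write $\|x\|^2=\|g\|^2+\|w\|^2+\|\tilde d\|^2$ on the whole state space.

### A. Dissipation Estimate

**Lemma 3.** *Under Assumption 1, every solution of (5) satisfies*

$$\int_t^\infty\kappa^2\|x\|^2ds\le C\,(V(t)-V_\infty)\qquad\text{for all }t\ge0. \tag{9}$$

*The constant depends on the solution only through an upper bound for $V(0)$.*

*Proof.* Let $\mathcal D$ be the space of bounded continuous $y$ for which there is a $C$ with $\int_t^\infty\|y\|^2\le C\int_t^\infty\|w\|^2$ for all $t$. It is closed under multiplication by bounded continuous functions and, by Minkowski's inequality, under $P$.

Let $L$ be a matrix function with $L$ and $\dot L$ bounded and continuous. By (5), $Lf=\frac d{dt}(LJw)+O(\|w\|)$, so $P(Lf)\in\mathcal D$. Differentiating $f$ gives

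$$\Omega_d\times\tilde d=\dot f+\Omega_d\times f+R_d^\top(G+k_II)R_dw .$$

Since $P^2\dot f=P^2f-Pf$, it follows that $P^2(\Omega_d\times\tilde d)\in\mathcal D$.

For bounded continuous $b$, the equation $\dot{\tilde d}=-k_Iw$ gives

$$\|P(b\times\tilde d)-(Pb)\times\tilde d\|\le C\,P\|w\|.$$

Repeated use shows that $\Omega_2\times\tilde d$ and $\Omega_3\times\tilde d$ belong to $\mathcal D$. Moreover,

$$\kappa\|\tilde d\|\le\|\Omega_3\|\|\Omega_2\times\tilde d\|+\|\Omega_2\|\|\Omega_3\times\tilde d\|,$$

so $\kappa\tilde d\in\mathcal D$.

Finally, $g=(g-Pg)+P(R_d\tilde d)-P(R_df)$ and $\dot g=O(\|w\|)$. Thus

$$\|g\|\le\|\tilde d\|+CP\|w\|+\|P(R_df)\|,$$

and $\kappa g\in\mathcal D$. The identity $k_2\int_t^\infty\|w\|^2=V(t)-V_\infty$ completes the proof. ∎

### B. Almost Global Rejection

**Theorem 1.** *Consider (5) under Assumption 1, with $\mathcal K(\infty)=\infty$.*

*(a) Every solution has $V_\infty\in\{u_0,\dots,u_3\}$ and $V(t)-V_\infty\le Ce^{-c\mathcal K(t)}$, with constants that may depend on the solution. In particular, every solution with $V(0)<u_1$ rejects the disturbance.*

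*(b) If $k_I<\underline k$, or if $\mathcal K(t)/\log t\to\infty$, then the disturbance is rejected from almost every initial state.*

*Proof.* (a) By (9), $\|x\|\to0$ along a sequence of times tending to infinity. Hence $V_\infty=u_j$ for some $j$, and $(X_j,0,0)$ is a limit point of the solution.

Put $E=V-u_j$. For large $t$, a small value of $\|x\|$ forces $X$ to be near $X_j$, because the $u_i$ are distinct. Thus $E\le C\|x\|^2$ for large $t$, and (9) gives

$$F(t):=\int_t^\infty\kappa^2E\,ds\le CE(t).$$

We conclude by the integral-inequality argument of [13]. One has $\dot F\le-c\kappa^2F$, so $F\le Ce^{-c\mathcal K}$. If $\mathcal K(t')=\mathcal K(t)-1$, then $E(t)\le F(t')$ because $E$ is nonincreasing. This proves (a).

(b) Fix $j\ge1$. We show that the initial states with $V_\infty=u_j$ form a null set. Let $v=(v_-,0,0)$, where $v_-$ is a unit eigenvector of $H_j$ with negative eigenvalue. Then $Q_j(v)<0$.

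*Case 1: $k_I<\underline k$.* The limit set of $X(t)$ is connected, contains $X_j$, and lies in $\{W=u_j\}$ by (6). By (3), $X_j$ is isolated in that level set. Hence $X\to X_j$ and $x\to0$.

On the subspace $\xi_w=\xi_f=0$, the form $Q_j$ is the positive definite form in (3). Uniformly in $t$, therefore,

$$Q_j(\xi)+C\left(\|\xi_w\|^2+\|\xi_f\|^2\right)\ge c\|\xi\|^2. \tag{10}$$

Consider the Chetaev-type function $\tilde Q=Q_j-\varepsilon\,\xi_w^\top J\xi_f$. If $\rho\le\varepsilon^2$ in (8), Young's inequality gives

$$\dot{\tilde Q}\le-\tfrac{k_2}2\|\xi_w\|^2-\varepsilon\|\xi_f\|^2+C\varepsilon^2\|\xi\|^2 .$$

For small $\varepsilon$, (10) makes the right side nonpositive wherever $\tilde Q\le0$. A negative value of $\tilde Q$ thus rules out $\xi\to0$.

Let $Z_n$ consist of the states at time $n$ whose solutions stay in $\|x\|\le\varepsilon^2$ and tend to zero. Since $\tilde Q(v)<0$, no two of them differ by a nonzero multiple of $v$. Lemma 2 applies.

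*Case 2: $\mathcal K(t)/\log t\to\infty$.* By (a), $E$ decays faster than every power of $t$. So does

$$\int_t^\infty\|w\|\,ds\le\sum_{i\ge0}\sqrt{E(t+i)/k_2}.$$

Also $\|w\|^3\le CE$, since $\dot w$ is bounded. Consequently $X\to X_j$, and $\|x(t)\|\le t^{-3}$ for large $t$.

For large $n$, let $Z_n$ consist of the states at time $n$ whose solutions obey this bound for all $t\ge n$. Suppose two of them differ by a nonzero multiple of $v$, and scale the difference so that $\xi(n)=v$. Put

$$D(t)=\int_n^t\|\xi_w\|^2ds,\qquad \bar\xi(t)=\max_{[n,t]}\|\xi\|.$$

Integration of (8) gives $\|\xi_g\|+\|\xi_d\|\le1+C\sqrt{tD}+Cn^{-2}\bar\xi$. The equation for $\xi_w$ is uniformly damped and $\xi_w(n)=0$, so $\xi_w$ obeys the same bound up to a constant factor. For large $n$ this yields $\bar\xi^2\le Ct(1+D)$. Hence, by (8),

$$Q_j(\xi(t))\le Q_j(v)-k_2D(t)+\frac Cn\,(1+D(t))\le\tfrac12Q_j(v)<0 .$$

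This contradicts $\xi\to0$, and Lemma 2 applies again. ∎

## V. Loss of Rejection under Finite Coning Energy

We now prove the converse. When the spin axis moves slowly, a disturbance error along it can follow the axis at a relative energy cost of order $\kappa^2$ per unit time.

**Theorem 2.** *Consider (5) under Assumption 1, with any positive gains. Suppose that $\liminf_{t\to\infty}\|\bar\Omega\|>0$ and $\kappa\to0$. Then for almost every initial state there are $c,C>0$ with*

$$V(t)\ge c\,e^{-C\mathcal K(t)}\qquad\text{for all }t\ge0. \tag{11}$$

*In particular, if $\liminf\|\bar\Omega\|>0$ and $\mathcal K(\infty)<\infty$, the disturbance is rejected only from a null set.*

*Proof.* The function $\kappa$ is Lipschitz, so $\mathcal K(\infty)<\infty$ implies $\kappa\to0$. It suffices to prove (11), and only solutions with $V\to0$ need attention. We use the coordinates (7) at $X_0$. Orthogonality refers to the norm $|\xi|=\sqrt{Q_0(\xi)}$.

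*Step 1: An approximate solution.* For large $t$, set $a=\bar\Omega/\|\bar\Omega\|$ and $\alpha_k=\Omega_k\times a$. Then $\dot a=O(\kappa)$, $\alpha_2=O(\kappa)$, and

$$\dot\alpha_2=-\alpha_1+O(\kappa),\qquad \dot\alpha_1=\alpha_1-\alpha_0+O(\kappa).$$

The vector $b=a+\alpha_1+\alpha_2+\Omega_d\times\alpha_2$ therefore satisfies

$$\dot b+\Omega_d\times b=O(\kappa),\qquad a-b=\dot\alpha_2+O(\kappa).$$

Thus $v=(R_db,\ J^{-1}\alpha_2,\ a)$ obeys

$$\dot v=A_0v+O(\kappa),\qquad v_w=O(\kappa),\qquad c\le|v|\le C. \tag{12}$$

*Step 2: Transverse contraction.* Since $\liminf\|\bar\Omega\|>0$ and $\Omega_d$ is bounded, there is a $T$ with $\max_{[t,t+T]}\|\Omega_d\|\ge c$ for all large $t$. Let $\Phi$ be the transition matrix of $A_0$, which does not increase $|\cdot|$. We claim that for some $\lambda<1$ and all large $t$,

$$|\Phi(t+T,t)z|\le\lambda|z|\qquad\text{whenever }z\perp v(t). \tag{13}$$

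Otherwise there are $t_i\to\infty$ and unit vectors $z_i\perp v(t_i)$ whose images have norm tending to one. By the Arzelà–Ascoli theorem, a subsequence of $(R_d,\Omega_d)(t_i+\cdot)$ converges on $[0,T]$ to a reference with $\Omega_d\not\equiv0$. Along a further subsequence, $\Phi(t_i+\cdot,t_i)z_i$ and $v(t_i+\cdot)$ converge to two independent solutions of the limiting linear system. Both have $\xi_w\equiv0$.

Any such solution is constant and satisfies $\xi_g=R_d\xi_d$, so that $\Omega_d\times\xi_d\equiv0$. These solutions span at most one dimension. This contradiction proves (13).

*Step 3: An invariant cone.* Suppose that, from some time on, functions $y$ and $\mathcal V$ satisfy

$$|\dot y-A_0y|\le\varepsilon\|y_w\|+\rho|y|,\qquad c|y|^2\le\mathcal V\le C|y|^2,\qquad \dot{\mathcal V}\ge-k_2\|y_w\|^2-C\rho|y|^2,$$

where $\varepsilon$ is a small constant and $0\le\rho(t)\to0$. Put $\delta_n^2=\int_{nT}^{(n+1)T}(\kappa^2+\rho)\,dt$ and $\mathcal V_n=\mathcal V(nT)$. Decompose $y(nT)=\theta_nv(nT)+z_n$, with $z_n\perp v(nT)$.

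On $[nT,(n+1)T]$, (12) shows that $z=y-\theta_nv$ satisfies

$$|\dot z-A_0z|\le C\varepsilon|z|+C(\kappa+\rho)\sqrt{\mathcal V_n},\qquad \|y_w\|\le C|z|+C\kappa\sqrt{\mathcal V_n}.$$

The vector $z_{n+1}$ is an orthogonal projection of $z((n+1)T)$. For small $\varepsilon$ and large $n$, Gronwall's inequality and (13) give constants $\lambda_1<1$ and $C_1$ with

$$|z_{n+1}|^2\le\lambda_1|z_n|^2+C_1\delta_n^2\mathcal V_n,\qquad \mathcal V_{n+1}\ge\mathcal V_n-C_1|z_n|^2-C_1\delta_n^2\mathcal V_n. \tag{14}$$

Let $\Lambda=(C_1+1)/(1-\lambda_1)$, $C_2=C_1(1+\Lambda)$, and $Y_n=\mathcal V_n-\Lambda|z_n|^2$. Since $\delta_n\to0$, for large $n$ we obtain

$$Y_{n+1}\ge Y_n+|z_n|^2-C_2\delta_n^2\mathcal V_n\ge(1-C_2\delta_n^2)Y_n. \tag{15}$$

*Step 4: The exceptional set.* Let $V\to0$. By (7), Step 3 applies with $y=x$, $\mathcal V=V$, and $\rho=0$. If $Y_n>0$ for one sufficiently large $n$, then (15) and the monotonicity of $V$ give (11).

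Otherwise $\mathcal V_n\le\Lambda|z_n|^2$ for all large $n$. By (14), eventually $|z_{n+1}|^2\le\frac12(1+\lambda_1)|z_n|^2$. Hence $\|x(t)\|\le e^{-\sigma t}$ for large $t$, where $\sigma>0$ does not depend on the solution.

For large $n$, let $Z_n$ consist of the states at time $nT$ whose solutions obey this bound for all $t\ge nT$. Suppose two of them differ by a nonzero multiple of $v(nT)$. By (8), Step 3 applies to their difference $\xi$, with $\mathcal V=Q_0(\xi)$ and $\rho=Ce^{-\sigma t}$. Here $z_n=0$, so $Y_n>0$. By (15), $\xi$ cannot decay exponentially, which is a contradiction. Lemma 2 completes the proof. ∎

Theorems 1 and 2 combine into a zero–one law.

**Corollary 1.** *Let Assumption 1 hold, with $k_I<\underline k$ and $\liminf\|\bar\Omega\|>0$. Then (5) rejects the disturbance from almost every initial state if $\mathcal K(\infty)=\infty$, and from almost none if $\mathcal K(\infty)<\infty$.*

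## VI. The Integral Gain Threshold

This section shows that some restriction on the gain is needed in Theorem 1(b).

**Theorem 3.** *Let $M$ have distinct eigenvalues, and let $k_I>\overline k$. For every $J$, $k_2$, and $R_d(0)$, there is a smooth reference with $\|\Omega_d\|,\|\dot\Omega_d\|\le1$ and $\mathcal K(\infty)=\infty$ for which a nonempty open set of initial states of (5) has $V(t)>u_1$ for all $t$.*

The reference first gathers a set of states near a single state just above the level $u_1$. It then carries them close to the saddle $X_1$, where coning costs little energy. There it performs a fixed amount of coning, and the procedure starts again.

*Proof.* Write $H=H_1$, and use the coordinate $g$ near $X_1$. Put

$$B=G+k_II,\qquad S=GB^{-1}=I-k_IB^{-1}.$$

The only negative eigenvalue of $H$ is $-u_1/2$. Hence $B_1=H+k_II$ is positive definite, and the form in (3) is nondegenerate with exactly one negative direction.

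*Step 1: Elementary maneuvers.* Regard $R_d$ as part of the state and $\omega=R_d\Omega_d$ as the input. Note that $\dot\omega=R_d\dot\Omega_d$. With $e=R_df$, system (5) becomes

$$\dot g=GR_dw,\qquad J\dot w=([J\Omega]_\times-k_2I)w+R_d^\top e,\qquad \dot e=\omega\times(g+e)-BR_dw. \tag{16}$$

Let $\zeta=(w,e)$. A *rest state* is a state with $\zeta=0$. We label it by $g$, and its energy is $V=W(g)$.

For small $\varepsilon$, the function

$$L=\tfrac12w^\top Jw+\tfrac12e^\top B_1^{-1}e-\varepsilon w^\top JR_d^\top e$$

is comparable to $\|\zeta\|^2$. While $\|g\|$, $\|\zeta\|$, and $\|\omega\|$ are below a small $r_0$, it satisfies $\dot L\le-c\|\zeta\|^2+C\|\omega\times g\|\|\zeta\|$. In that region,

$$\|\zeta(t)\|\le Ce^{-ct}\|\zeta(0)\|+C\int_0^te^{-c(t-s)}\|\omega\times g\|\,ds. \tag{17}$$

Fix a small open ball $\mathcal N$ in Morse coordinates for $W$, centered at $g=0$. We choose it so that $\|g\|<r_0/2$, $\det G<0$, and $B+B^\top>0$ on $\mathcal N$.

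A *maneuver* is a smooth input on a finite interval that vanishes near both ends and has $\|\omega\|,\|\dot\omega\|\le1$. Call a map on a compact set of states *attainable* if it is a uniform limit of maps induced by maneuvers. Uniform limits of attainable maps are attainable. So are compositions: approximate the outer map first, then use the continuity of that approximation to choose the inner one. We need three kinds of attainable maps.

**(M1) Resting.** Take $\omega=0$. By (17), states with $g\in\mathcal N$ and small $\zeta$ converge uniformly to rest states. The limit map is continuous and attainable.

**(M2) A short maneuver followed by rest.** Start from a rest state $g_0\in\mathcal N$. Let $\omega$ be supported in $(0,1)$, with $\|\omega\|\le\beta$ and $\beta$ small. Let $p\in\mathcal N$ satisfy $\omega\times p\equiv0$; the choice $p=0$ is always allowed. Then $\|\omega\times g\|\le\beta\|g-p\|$. By (16) and (17), $\sup\|g-p\|\le2\|g_0-p\|$ and $\|\zeta(t)\|\le C\beta\|g_0-p\|e^{-ct}$. Hence the limiting rest state $g_\infty$ satisfies

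$$\|g_\infty-g_0\|\le C\beta\|g_0-p\|,\qquad 0\le W(g_0)-W(g_\infty)\le C\beta^2\|g_0-p\|^2. \tag{18}$$

The loss is strictly positive unless $\omega\times g_0\equiv0$. Indeed, $w\equiv0$ in (16) forces $e\equiv0$, and then $\omega\times g_0\equiv0$.

**(M3) Slow motion.** Replace an input $\omega(t)$ by $\omega_\varepsilon(t)=\varepsilon\omega(\varepsilon t)$. The final $R_d$ does not depend on $\varepsilon$. From a rest state, (17) gives $\zeta=O(\varepsilon)$, and (16) then gives

$$\tfrac d{dt}(g+Se)=S(\omega_\varepsilon\times g)+O(\varepsilon^2).$$

By Gronwall's inequality, $g$ follows within $O(\varepsilon)$ the reduced system

$$g'=S(g)(\omega\times g), \tag{19}$$

as in the usual singular perturbation argument [14]. Thus flow maps of (19) are attainable on compact sets whose trajectories stay in $\mathcal N$. A change of time makes any smooth input vanish near its endpoints.

By (1),

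$$dW=k_I^{-1}g^\top S^{-1}dg. \tag{20}$$

Hence (19) conserves $W$. Conversely, every smooth path in a level set of $W$ in $\mathcal N\setminus\{0\}$ solves (19) with $\omega=(g\times S^{-1}g')/\|g\|^2$.

*Step 2: A ray that crosses the saddle level downward.* Write $\det(\lambda I+H)=\lambda^3+h_1\lambda^2+h_2\lambda+h_3$, so that $h_3<0$. Put $\nu_k=q^\top H^kq$ in (2). Then $U-u_1=2\nu_1$ and $\|g\|^2=4(\nu_2-\nu_1^2)$. Also,

$$g^\top H^{-1}g=4q_0^2\nu_1+\frac{4(\nu_1\nu_3-\nu_2^2)}{h_3}=4\nu_1-\frac{4(h_2\nu_1^2-h_1\nu_1\nu_2+\nu_2^2)}{h_3},$$

where the second equality uses the Cayley–Hamilton theorem.

Take $g=sm$ with $\|m\|=1$, and put $\vartheta=m^\top H^{-1}m$. Solving the last two relations for $\nu_1,\nu_2$ by the implicit function theorem gives

$$\frac{W(sm)-u_1}{s^2}=\frac12\Big(\vartheta+\frac1{k_I}\Big)+\frac{h_2\vartheta^2-h_1\vartheta+1}{8h_3}\,s^2+O(s^4),$$

and the right side is analytic in $(\vartheta,s^2)$.

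At $\vartheta=-1/k_I$, the coefficient of $s^2$ equals $(\det B_1-h_3)/(8k_I^3h_3)$, which is negative. The values of $\vartheta$ cover $[-2/u_1,0]$, and this interval contains $-1/k_I$ in its interior. Choose $m$ with $\vartheta$ slightly above $-1/k_I$. We obtain a point $p_0=s_0m$, with $s_0>0$ as small as desired, such that

$$W(p_0)=u_1,\qquad \partial_sW(sm)\big|_{s=s_0}<0. \tag{21}$$

For small $\sigma$, let $p(\sigma)$ be the nearby point on this ray with $W=u_1+\sigma$.

*Step 3: Contraction onto the ray.* For $\omega=m$, the ray consists of equilibria of (19). The Jacobian at $sm$ is $S[m]_\times$, with characteristic polynomial $\lambda(\lambda^2-\tau\lambda+\Delta)$. We have $\mathrm{adj}[m]_\times=mm^\top$ and $\det S<0$. At $s_0$, therefore, (20) and (21) give

$$\Delta=\det S\cdot m^\top S^{-1}m=\det S\cdot\frac{k_I}{s_0}\,\partial_sW>0 .$$

By (1), $S-S^\top=k_IB^{-1}[g]_\times B^{-\top}=k_I[B^\top g]_\times/\det B$. Consequently

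$$\tau(s)=\mathrm{Tr}\{S[m]_\times\}=-k_Is\,\frac{m^\top Bm}{\det B}.$$

Thus $\tau(s_0)<0$. For small $s_0$, uniformly in $m$, we also have $\tau'(s_0)<0$.

Both nonzero eigenvalues have negative real part. They are the eigenvalues on the range of the Jacobian, which is the tangent plane to the level set of $W$. On an open neighborhood $\mathcal O\subset\mathcal N$ of $p_0$, the flow therefore converges uniformly to

$$\Pi(g)=p\big(W(g)-u_1\big).$$

Using whole turns about $m$, we see that $\Pi$ is attainable on compact subsets of $\mathcal O$, with $R_d$ unchanged.

*Step 4: Contraction along the ray.* At $g=sm$, system (19) moves the direction $g/\|g\|$ with velocity $-(I-mm^\top)S(sm)[m]_\times\omega$. The matrix acting on $\omega$ has trace $-\tau(s)$, so its derivative at $s_0$ is nonzero. Choose a constant $\omega$ outside the kernel of that derivative, and let $\phi$ be its flow map for a short positive time. The direction of $\phi(p(\sigma))$ then has nonzero derivative at $\sigma=0$. For a small $\sigma_0>0$, the vectors $\phi(p(\sigma))$, $0\le\sigma\le\sigma_0$, are thus pairwise nonparallel.

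Fix $R_d$ and $\sigma_*\in(0,\sigma_0)$. Apply the following cycle to the rest states $p(\sigma)$, $\sigma_*\le\sigma\le\sigma_0$:

1) apply $\phi$;
2) apply (M2) with a nonzero input of zero mean, directed along $\phi(p(\sigma_*))$;
3) apply $\phi^{-1}$, and then $\Pi$.

By (18), the cycle is defined if $\sigma_0$ is small, uniformly in $R_d$ and $\sigma_*$. It restores $R_d$, and it sends $p(\sigma)$ to $p(\sigma-\ell(\sigma))$. Here $\ell$ is continuous, $\ell(\sigma_*)=0$, and

$$0<\ell(\sigma)\le C(\sigma-\sigma_*)^2\le\sigma-\sigma_*\qquad\text{for }\sigma>\sigma_* .$$

The iterates of $\sigma\mapsto\sigma-\ell(\sigma)$ decrease to $\sigma_*$, uniformly by Dini's theorem. Hence the constant map from this segment to $p(\sigma_*)$ is attainable.

*Step 5: A fixed amount of coning.* For small $\sigma>0$, the set $\{W=u_1+\sigma\}\cap\mathcal N$ is, in Morse coordinates, the part of a one-sheeted hyperboloid inside a ball. It is connected and contains a point with $\|g\|^2\le C\sigma$. By (M3), we can move $p(\sigma_*)$ to such a point.

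Fix a smooth $\psi$ supported in $(0,1)$ with $\psi\times\dot\psi\not\equiv0$. Apply the burst $\Omega_d=(1-\frac d{dt})^3\psi$, and then rest. By (18) with $p=0$, we can scale $\psi$ once, independently of $R_d$ and $\sigma_*$, so that the loss is at most $\sigma_*/2$. For small $\sigma_0$ the resulting rest state lies in $\mathcal N$. Using (M3), return along its level set to $p(\sigma')$, where $\sigma_*/2\le\sigma'\le\sigma_*$.

If the rest after the burst exceeds a fixed length, then $\bar\Omega$ is $C^1$-close to $\psi$ during the burst, for every continuation with $\|\Omega_d\|\le1$. The burst then adds at least a fixed $c_0>0$ to $\mathcal K$.

*Step 6: Iteration.* Let $\mathcal B$ be the open set of states, as in (M1), whose resting limit lies in $\mathcal O\cap\{u_1<W<u_1+\sigma_0\}$. For every $R_d$, it contains the rest states $p(\sigma)$ with $0<\sigma<\sigma_0$. Also $V>u_1$ on $\mathcal B$.

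Let $Z\subset\mathcal B$ be compact, with a common $R_d$. Choose $\sigma_*>0$ below all values of $W-u_1$ at its resting limits. Then (M1) and Steps 3–5 give an attainable map from $Z$ to the single state $p(\sigma')\in\mathcal B$. Since $\mathcal B$ is open, some actual maneuver maps $Z$ into $\mathcal B$ and contains the burst followed by a long rest. The image is again compact, with a common $R_d$.

Start from a closed ball of initial errors in $\mathcal B$, and concatenate these maneuvers indefinitely. Each adds at least $c_0$ to $\mathcal K$, and each ends with $V>u_1$ for the whole ball. Since $V$ is nonincreasing, the theorem follows. ∎

**Corollary 2.** *Let $M$ come from two directions with $1/3\le|r_1^\top r_2|<1$ and any positive weights. Consider the property that (5) rejects the disturbance almost globally for every reference satisfying Assumption 1 and $\mathcal K(\infty)=\infty$. It holds if $k_I<k_1\mu_2/2$ and fails if $k_I>k_1\mu_2/2$.*

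*Proof.* Here $\mu_3=0$, and

$$\frac{\mu_1\mu_2}{(\mu_1+\mu_2)^2}=\frac{s_1s_2\left(1-(r_1^\top r_2)^2\right)}{(s_1+s_2)^2}\le\frac29 .$$

Thus $\mu_1\ge2\mu_2>0$. The gaps $u_j-u_{j-1}$ are $k_1\mu_2$, $k_1(\mu_1-\mu_2)$, and $k_1\mu_2$, so $\underline k=\overline k=k_1\mu_2/2$. Apply Theorems 1 and 3. ∎

## VII. Examples and Robustness

### A. Examples

*A slowly turning axis.* Let $\Omega_d=(\cos\theta,\sin\theta,0)^\top$, with $\theta=(1+t)^p$ and $0<p<1$. Dominated convergence gives $\|\bar\Omega\|\to1$ and $\kappa\sim p\,t^{p-1}$. From almost every initial state:

- for $p<1/2$, rejection fails, although the axis sweeps a great circle infinitely often;
- for $p=1/2$ and $k_I<\underline k$, rejection holds, and $V$ eventually lies between two negative powers of $t$;
- for $p>1/2$ and all gains, rejection holds, and $-\log V$ is of exact order $t^{2p-1}$.

*The order of smoothing.* Let

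$$\bar\Omega=\left((1+t)^{-p}\sin\big((1+t)^{1.1}\big),\,0,\,1\right)^\top,\qquad \Omega_d=\left(1-\tfrac d{dt}\right)^3\bar\Omega .$$

Assumption 1 holds for $p\ge0.4$. For $p=0.65$ the coning energy is finite, but its analogue built from $\Omega_2$ is infinite. For $p=0.55$ it is infinite, but its analogue built from $\Omega_4$ is finite. Corollary 1 is therefore false with two or with four smoothings.

*The spin hypothesis.* Let $\bar\Omega$ be smooth and periodic, consisting of disjoint pulses along two nonparallel axes. Then $\kappa\equiv0$. However, the proof of Lemma 3 gives $\bar\Omega\times\tilde d\in L^2$, which together with $\dot{\tilde d}\to0$ forces $\tilde d\to0$. Every solution with $V(0)<u_1$ then rejects the disturbance. The hypothesis on $\|\bar\Omega\|$ cannot be dropped from Theorem 2.

*The example of [1].* There $|r_1^\top r_2|=1/\sqrt3$, $k_1=10$, and $k_I=1$. With unit weights, the threshold of Corollary 2 is $5(1-1/\sqrt3)\approx2.11$. The reference rate is periodic, with a different frequency on each axis, so $\mathcal K$ grows linearly. The ideal loop (5) thus rejects the disturbance exponentially from almost every initial state.

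### B. Leakage and Measurement Errors

Suppose $\mathcal K(t+T)-\mathcal K(t)\ge c$ for some $T$ and all $t$. On $\{V\le u_1/2\}$ the constants in the proof of Theorem 1(a) are uniform, and that proof gives $V(t)\le CV(t_0)e^{-c(t-t_0)}$. Zero error is therefore uniformly exponentially stable.

Now restore the leakage in (4), and allow errors of size at most $\bar n$ in $\hat\Omega$ and $g$. These perturb (7) by $O(\gamma\|x\|+\gamma\|d\|+\bar n)$. A uniformly exponentially stable equilibrium of a system with bounded Jacobian has, under small perturbations, an ultimate bound proportional to their size [14, Theorem 4.14 and Lemmas 9.1–9.2]. If $\gamma$, $\gamma\|d\|$, $\bar n$, and the initial error are small, it follows that

$$\limsup_{t\to\infty}\|x\|\le C\,(\gamma\|d\|+\bar n).$$

Without coning, this bound can fail. If $d$ is small and $\Omega_d\times d\equiv0$, then $w=0$, $\hat d=0$, $g(X)=R_dd$ is an exact solution for every $\gamma\ge0$ when the measurements are exact. On this solution the estimator removes none of the disturbance.

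## VIII. Conclusion

The rate-driven disturbance estimator of [1] obtains its integral action from the noncommutativity of rotations. With exact measurements, zero leakage, Assumption 1, $k_I<\underline k$, and a smoothed reference rate bounded away from zero, it rejects a constant torque almost globally if and only if the coning energy is infinite. Above the gain $\overline k$, a reference with pauses can ensure local rejection and still hold an open set of states above the first saddle level forever.

For slowly diverging coning energy, the range $\underline k\le k_I\le\overline k$ remains open; it is a single value for the sensors of Corollary 2. It also remains open whether a reference that never pauses can produce the trap, and how the global results extend to the loop with white gyro noise and the filter of [1].
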